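# The Limits of Boundary Propagation for ReLU Neural Barrier Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU neural barrier certificate can be checked on its valid linear regions, the $N$ regions that carry a facet of its zero level set. Boundary propagation finds these regions by walking along the boundary, which it assumes to be connected. We determine how far this approach can be accelerated. Consider a $B$-bit network with $L$ hidden layers that changes sign at each of its zeros. Apart from the per-region tests, it can be verified exactly in time $B^{L(1+\log_2N)+O(1)}$. Under the Exponential Time Hypothesis, the term $L\log_2N$ is optimal up to an absolute constant factor at every fixed depth, even for a connected boundary and a constant vector field. At unbounded depth, time $g(N)B^{O(1)}$ is impossible for every function $g$ unless P = NP, even in the plane.

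These obstacles disappear if the verifier may prove safety without settling whether the candidate itself is correct. We give an algorithm that either falsifies the candidate or proves the system safe, using at most $N$ exact region tests and $(N+1)B^{O(1)}$ further time. It needs no connectivity, regularity or genericity assumption on the network.

## 1 Introduction

A continuous-time system is safe when no trajectory leads from its initial set to its unsafe set. A barrier certificate proves this through a function whose 0-superlevel set is positively invariant and separates the two sets (Prajna and Jadbabaie 2004). Such functions are often learned as ReLU networks, and they must then be verified.

Exact verifiers work region by region. Zhang et al. (2023) examine the activation regions that meet the boundary, together with their intersections. Zhang et al. (2024) find these regions by breadth-first search and train the network to have few of them. A similar walk is used to mesh neural surfaces (Lei and Jia 2020).

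Recently, Ren et al. (2025) showed that the intersections can be omitted, so that one test per *valid linear region* suffices for both verification and falsification. Their boundary propagation algorithm lists these regions when the boundary is connected. In their experiments, listing the regions usually costs much more than testing them. Nor is its cost controlled by the number $N$ of valid regions: at a point where $j$ neurons vanish, the algorithm may try $2^j$ activation indicators.

It is therefore natural to ask whether a certificate with few valid regions can always be verified quickly. Known lower bounds use other parameters. The closest are those of Froese et al. (2025), who show that deciding whether a network takes a positive value is hard in terms of dimension and depth. We know of no earlier bounds in terms of $N$ that cover degenerate networks.

Our contributions are as follows, where $B$ is the bit length of the input and $L$ is the number of hidden layers.

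- **Lower bounds.** Even under the regularity and connectivity hypotheses of Ren et al., verification is impossible in time $g(N)B^{O(1)}$ unless P = NP. At every fixed depth it needs time $B^{\Omega(L\log N)}$ under the Exponential Time Hypothesis (ETH).
- **A matching upper bound.** Under their regularity hypothesis, a network whose first layer has rank $r$ has at least $2^{r-1}$ valid regions. Consequently, time $B^{L(1+\log_2N)+O(1)}$ and $N$ tests suffice.
- **Safety at linear cost.** For any rational ReLU network, time $(N+1)B^{O(1)}$ and $N$ tests suffice to falsify the candidate or prove the system safe. The algorithm may miss most of the boundary, but the part that it finds always separates the initial set from the unsafe set.

All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We work on all of $\mathbb R^n$, with $n\ge2$. The interior, closure and boundary of a set $A$ are $\operatorname{Int}A$, $\overline A$ and $\partial A$. Balls are open. ETH asserts that, for some $\epsilon>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\epsilon v})$.

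### 2.2 ReLU Neural Network

Let $h:\mathbb R^n\to\mathbb R$ be a ReLU network with rational parameters, $L$ hidden layers and $M$ hidden neurons. List the pre-activations layer by layer as $p_1,\dots,p_M$, and put $p_{M+1}=h$.

A *region* is an $n$-dimensional set of the form $\{x:s_jp_j(x)\ge0\text{ for all }j\le M\}$ with $s\in\{\pm1\}^M$. It is a polyhedron on which every $p_j$ is affine. A region $X$ is *valid* if $X\cap\{h=0\}$ has dimension $n-1$. We write $N$ for the number of distinct valid regions.

The *sign vector* of $x$ is $(\operatorname{sgn}p_j(x))_{j\le M+1}$. A *cell* is a nonempty set consisting of all points with a given sign vector. For a sign vector $s$, let $p_j^s$ be the affine function obtained from $p_j$ by replacing the $i$-th ReLU with the identity if $s_i=1$ and with zero otherwise. Its coefficients have polynomial bit length. The following facts are standard (Grigsby and Lindsey 2022; Masden 2022).

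**Lemma 1.** *The cell $c$ with sign vector $s$ is the relatively open polyhedron $\{x:\operatorname{sgn}p_j^s(x)=s_j\text{ for all }j\}$. Moreover,*
$$\overline c=\{x:\operatorname{sgn}p_j(x)\in\{0,s_j\}\text{ for all }j\},$$
*and the cells contained in $\overline c$ are the relative interiors of its faces.*

In particular, each $(n-1)$-cell is adjacent to exactly two $n$-cells, one on each side.

### 2.3 Positive Invariance and Barrier Certificate

Consider $\dot x=f(x)$ with $f$ locally Lipschitz. As in Ren et al., the initial set $\mathcal S_I$ and the unsafe set $\mathcal S_U$ are nonempty, open and connected. Put $\mathcal C=\{h\ge0\}$.

**Definition 1 (Correct certificate).** The network $h$ is *correct* if $\mathcal S_I\subseteq\mathcal C$, $\mathcal S_U\cap\mathcal C=\emptyset$, and $\mathcal C$ is positively invariant.

We use the following case of Nagumo's theorem (Clarke et al. 1998, Chapter 4, Theorem 3.8). A closed set is positively invariant if, for each of its points $x$, it contains $x+tf(x)$ for all small $t>0$.

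**Assumption 1.** The function $h$ has a zero, and it takes both signs in every neighborhood of every zero.

When $\mathcal C\ne\mathbb R^n$, this is equivalent to Assumption 1 of Ren et al. It gives $\partial\mathcal C=\{h=0\}$. We impose it only where stated.

**Definition 2 (Test).** A polyhedron $P$ and a vector $w$ *pass the test* if
$$w^\top f(x)\ge0\text{ for all }x\in P,\qquad P\cap\mathcal S_I=\emptyset,\qquad P\cap\mathcal S_U=\emptyset .$$

Ren et al. prove the following criterion under Assumption 1 (their Theorem 3 and Propositions 3–4). The network is correct if and only if:

- $h(x_I)>0>h(x_U)$ for given points $x_I\in\mathcal S_I$ and $x_U\in\mathcal S_U$; and
- for every valid region $X$, the set $X\cap\{h=0\}$ and the gradient of $h$ on $X$ pass the test.

An input contains the network and rational points $x_I,x_U$, but not the value of $N$. Its bit length is $B\ge M+1$. Tests are assumed exact and are counted separately. If $f$ is affine and $\mathcal S_I,\mathcal S_U$ are open polyhedra, with rational data included in the input, a test reduces to linear programming.

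## 3 Valid Linear Regions and Complexity Bounds

We begin with the lower bound, which holds under both hypotheses of boundary propagation.

**Theorem 1.** *Consider algorithms that decide correctness whenever Assumption 1 holds, $\partial\mathcal C$ is connected, $f$ is constant, and $\mathcal S_I,\mathcal S_U$ are open polyhedra. Let $g$ be any function.*

1. *Unless P = NP, no such algorithm runs in time $g(N)B^{O(1)}$, even for $n=2$.*
2. *Under ETH there is an absolute constant $c>0$ with the following property. For every fixed $L\ge1$, no such algorithm runs in time $g(N)B^{cL\log_2N+O(1)}$ on networks with $L$ hidden layers and arbitrary input dimension.*

*Both assertions also hold for listing the valid regions.*

The exponent $\log N$ arises because the boundary of a ReLU network cannot have few regions in high dimension.

**Theorem 2.** *Under Assumption 1, $N\ge2^{r-1}$, where $r$ is the rank of the first weight matrix.*

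For generic networks, this follows from the cubical structure found by Masden (2022). In general, the zero set may run along existing faces and avoid most of the regions around a vertex, so a different argument is needed. The examples in Section 5 attain the bound.

**Theorem 3.** *Under Assumption 1, the valid regions can be listed in time $B^{L(1+\log_2N)+O(1)}$. Correctness can be decided in the same time with at most $N$ tests. Connectivity is not required.*

**Remark 1.** The algorithm behind Theorem 3 simply lists every region of the network. Under ETH, at fixed depth, restricting the search to a connected boundary can therefore improve the worst-case exponent, measured in terms of $N$, by at most a constant factor.

## 4 Verification Algorithm

A synthesis loop needs either a defect in the current candidate or a proof that the system is safe. We now show that this task has cost linear in $N$. Assumption 1 is not imposed in this section.

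**Definition 3 (Wall and ridge).** A *wall* is an $(n-1)$-cell $F$ such that $h<0$ on exactly one of its two adjacent $n$-cells. The gradient of $h$ on that cell is denoted $w_F$. A *ridge* is an $(n-2)$-cell. A wall $F$ is *incident* to a ridge $R$ if $R\subseteq\overline F$.

By continuity, $h$ vanishes on $F$. Hence $\overline F\subseteq\partial\mathcal C$, and $w_F$ is a nonzero normal to $F$ pointing into $\mathcal C$.

**Proposition 1.** *There are at most $N$ walls. If $(\overline F,w_F)$ fails the test for some wall $F$, then $h$ is not correct.*

A ridge may have exponentially many incident walls, and the planar examples in Section 5 show that finding them all is hard. Our algorithm moves from a wall to just one *partner* at each incident ridge.

### 4.1 Pairing the Sign Changes on a Path

Let $\gamma$ be a segment parametrized by $[0,1]$, or the boundary of a square parametrized with period $4$. Its vertices are rational and occur at integer parameters. Put $\chi(t)=1$ if $h(\gamma(t))\ge0$, and $\chi(t)=0$ otherwise.

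The *jump* at $t$ is $\chi(t^+)-\chi(t^-)$, and the jump of an interval $(a,b)$ is $\chi(b^-)-\chi(a^+)$. A *switch* is a parameter with nonzero jump, taken in $(0,1)$ for a segment and in $[0,4)$ for a square.

We define an ordered tree, which is never built in full. For a segment, the root is $(0,1)$. For a square, the root has jump zero and children $\{0\},(0,1),\{1\},\dots,\{3\},(3,4)$. These unit intervals have level $0$.

On an interval $(a,b)$ of level $j\le M$, the signs of $p_1\circ\gamma,\dots,p_j\circ\gamma$ are constant, so $p_{j+1}\circ\gamma$ is affine. If it changes sign at $t\in(a,b)$, the children are $(a,t),\{t\},(t,b)$. Otherwise the only child is $(a,b)$. Child intervals have level $j+1$. Points, and intervals of level $M+1$, are leaves.

Each switch is its own *representative*. At an internal node, list the children with nonzero jump from left to right. Match the representatives of the first and second, of the third and fourth, and so on. If one child remains, its representative becomes that of the node.

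**Proposition 2.** *Matched switches have opposite jumps. On a square, every switch is matched. On a segment of jump $+1$, exactly one switch is unmatched, and it has jump $+1$. The unmatched switch, the partner of a given switch, and the sign vectors at and on both sides of a switch are computable in polynomial time.*

Locally computable pairings are familiar from parity arguments in complexity theory (Papadimitriou 1994). This one also respects orientation, which the safety proof requires.

### 4.2 Searching for an Initial Wall

We apply the pairing to one segment and to a small square around each ridge.

**Proposition 3.** *The following paths are computable in polynomial time.*

1. *A segment $\gamma_0$ from a point $x_U'$ to a point $x_I'$, lying in $n$-cells that meet $\mathcal S_U$ and $\mathcal S_I$ respectively. It avoids all cells of dimension at most $n-2$ and meets $(n-1)$-cells transversally.*
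2. *Given the sign vector of a ridge $R$, a square $\gamma_R$ that depends only on $R$, winds once around it, and crosses each incident wall exactly once. It meets no other wall.*

*On each path, the switches correspond bijectively to the walls crossed. A switch has jump $+1$ exactly when its wall $F$ is crossed toward the side indicated by $w_F$.*

### 4.3 Paired Propagation Algorithm

1. Compute $\gamma_0$. If $h(x_U')\ge0$ or $h(x_I')<0$, return **Falsified**.
2. Initialize $\mathcal W$ with the unmatched wall of $\gamma_0$.
3. Take an unprocessed wall $F\in\mathcal W$. For each incident ridge $R$, add its partner on $\gamma_R$ to $\mathcal W$. If $\gamma_0$ crosses $F$, add its partner on $\gamma_0$, if it has one. Repeat until all walls in $\mathcal W$ are processed.
4. Test $(\overline F,w_F)$ for every $F\in\mathcal W$. Return **Safe** if all tests pass, and **Falsified** otherwise.

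**Theorem 4.** *For every rational ReLU network, the algorithm uses at most $N$ tests and $(N+1)B^{O(1)}$ further time.*

1. *If it returns Falsified, then $h$ is not correct.*
2. *If it returns Safe, some closed positively invariant set contains $\mathcal S_I$ and is disjoint from $\mathcal S_U$.*
3. *If Assumption 1 holds and both $\{h>0\}$ and $\{h<0\}$ are connected, it returns Safe if and only if $h$ is correct.*

Thus a correct certificate always yields Safe, and an unsafe system always yields Falsified. An incorrect certificate for a safe system may yield either answer, and both are then true. By the third assertion, exact verification also has cost linear in $N$ if connectivity is assumed of the two sides instead of the boundary.

**Remark 2.** The bound of $N$ tests is optimal for algorithms that access $f$ only through wall tests. Take $h=1-\|x\|_1$, $f=-x$, $\mathcal S_I=\{h>0\}$ and $\mathcal S_U=\{h<0\}$. The answer must be Safe. If one of the $N$ walls is untested, changing $f$ near a point of that wall makes the system unsafe without changing any observed result.

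## 5 Hard Instances

We now construct the networks behind Theorem 1. Encoding cliques by univariate gadgets and homogenizing follows Froese et al. (2025), and repeated folding follows Montúfar et al. (2014). Planting a known solution to exclude output-polynomial algorithms goes back to Lawler, Lenstra and Rinnooy Kan (1980). Here the planted solution must be a correct certificate with the fewest possible valid regions, while every instance satisfies both hypotheses of boundary propagation.

Fix $d,L\ge1$ with $k=dL\ge2$, and write $x=(x_0,y)\in\mathbb R\times\mathbb R^d$. The safety problem is
$$f=(1,0,\dots,0),\qquad \mathcal S_I=\{x_0>d,\ \|y\|_\infty<1\},\qquad\mathcal S_U=\{x_0<-1\}.$$
Given a simple graph $G$ on $\{1,\dots,q-1\}$, put $\delta=1/(20q)$, $\kappa=q/\delta$, and
$$V=\{0,\dots,q-1\},\qquad E=\{0\}\cup\{a+qb:\{a,b\}\text{ is an edge of }G\},\qquad J=E+[-\tfrac14,\tfrac14].$$
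For $1\le i\le d$ and $1\le t<L$, define
$$u_{i,1}=\delta\kappa^{1-L}y_i,\qquad u_{i,t+1}=\kappa\operatorname{dist}(u_{i,t},x_0V).$$
With $\alpha,\beta$ ranging over $\{1,\dots,d\}\times\{1,\dots,L\}$, set
$$\pi=\sum_{i=1}^d\operatorname{dist}(u_{i,L},x_0V),\qquad \eta=\sum_{\alpha\ne\beta}\operatorname{dist}(u_\alpha+qu_\beta,x_0J),\qquad h_G=\delta x_0-\pi-\eta .$$

**Proposition 4.** *The function $h_G$ is computed by a network with $L$ hidden layers. Its bit length and construction time are polynomial in $k$ and $q$, and are $O(q^4)$ for fixed $k$. It satisfies Assumption 1, and $\partial\mathcal C$ is connected.*

1. *If $G$ has no $k$-clique, then $\mathcal C=\{\|y\|_1\le x_0\}$, $N=2^d$, and $h_G$ is correct.*
2. *If $G$ has a $k$-clique, then $\mathcal C$ is not positively invariant.*

For $d=1$, the correct instances have only two valid regions. The networks have zero biases, so they are not generic. Cliques contribute thin cones that touch the planted cone only at the origin.

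## 6 Conclusion

We measured the cost of verifying a ReLU barrier certificate against its number $N$ of valid linear regions. Under Assumption 1 and ETH, and apart from the tests, exact verification at fixed depth takes time $B^{\Theta(L\log N)}$, whether or not the boundary is connected. Falsifying the candidate or proving safety has cost linear in $N$ for every rational network. These are worst-case results, and paired propagation has not been evaluated experimentally.

## Appendix

### A Auxiliary Lemmas and Proofs

**Proof of Lemma 1.** Suppose that $\operatorname{sgn}p_i(x)\in\{0,s_i\}$ for all $i<j$, or that the same holds for the functions $p_i^s$. In either case, induction on $j$ gives $p_j(x)=p_j^s(x)$. This proves the description of $c$.

The closure of a nonempty set defined by affine equations and strict inequalities is obtained by relaxing the inequalities. Two points of this closure lie in the relative interior of the same face exactly when the same inequalities are tight at both. ∎

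Projecting along a ridge turns its incident walls into rays in a plane. Each normal $w_F$ then points clockwise or counterclockwise. Call a family of walls *balanced* if, at every ridge, its incident members split equally between these two orientations.

**Lemma 2.** *For a balanced family $\mathcal W$, there is an integer function $\omega$ on the $n$-cells that increases by one across each $F\in\mathcal W$ in the direction $w_F$, and is unchanged across every other $(n-1)$-cell. If a connected open set avoids $\overline F$ for all $F\in\mathcal W$, then $\omega$ is constant on the $n$-cells meeting that set.*

*Proof.* This is the usual construction of a winding number. Let $\Omega$ be the complement of the cells of dimension at most $n-3$. The removed set is a finite union of closed polyhedra of codimension at least three. By general position, $\Omega$ is connected and simply connected.

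Every point of $\Omega$ has a ball on which a function with the prescribed increments exists. This is immediate at points of $n$-cells and $(n-1)$-cells. At a point of a ridge, the neighboring $n$-cells form a cycle of wedges, and balance says that the increments around this cycle sum to zero.

In a connected open set, any two points of $n$-cells can be joined by a polygonal path that avoids cells of dimension at most $n-2$ and crosses $(n-1)$-cells transversally. Local solutions are therefore unique up to an additive constant. Since $\Omega$ is simply connected, they continue to a global solution. The same paths prove the last assertion. ∎

**Lemma 3.** *In Lemma 2, suppose that $w_F^\top f\ge0$ on $\overline F$ for every $F\in\mathcal W$. Then the union $\mathcal D$ of the closures of the $n$-cells with $\omega\ge1$ is positively invariant.*

*Proof.* Let $x\in\mathcal D$ and $v=f(x)$. We show that $x+tv\in\mathcal D$ for small $t>0$, and may assume $v\ne0$. Choose a ball $U$ about $x$ that meets only cells whose closures contain $x$. Choose $\tau>0$ with $x+[0,\tau]v\subset U$.

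For almost every $y$, the line $y+\mathbb Rv$ avoids cells of dimension at most $n-2$ and meets $(n-1)$-cells only transversally. Take such points $y\to x$ inside an $n$-cell with $\omega\ge1$. Eventually $y+[0,\tau]v\subset U$.

Every $F\in\mathcal W$ crossed by this segment has $x\in\overline F$, so $w_F^\top v\ge0$. Thus $\omega$ never decreases along the segment, which therefore lies in $\mathcal D$. Since $\mathcal D$ is closed, it contains $x+[0,\tau]v$. Nagumo's theorem applies. ∎

### B Proof of Proposition 1

The negative cell adjacent to a wall $F$ lies in a region $X$. On $X$, the function $h$ is affine and nonconstant, and it vanishes on $F$. Hence $X$ is valid. All $p_j$ are affine and have constant weak sign on $X\cap\{h=0\}$, so the sign vector is constant on the relative interior of this set. Thus $X$ contains only one wall, and there are at most $N$ walls.

If $w_F^\top f<0$ somewhere on $\overline F$, continuity gives such a point in $F$. Its trajectory starts in $\mathcal C$ and immediately enters the negative cell. If the open set $\mathcal S_I$ meets $\overline F$, it meets that negative cell. If $\mathcal S_U$ meets $\overline F$, it meets $\mathcal C$. In each case $h$ is not correct. ∎

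### C Proof of Proposition 2

At any node, the one-sided values of $\chi$ at the ends of its children form a sequence of zeros and ones. The successive differences are the jumps of the children. Hence the nonzero jumps alternate in sign and sum to the jump of the node. A child is left over exactly when the node has nonzero jump, and its jump then equals that of the node.

Leaf intervals have jump zero, so every switch is a point leaf. By induction, all switches below a node are matched in opposite pairs, except its representative if it has one. Applying this at the root proves the assertions about the matching.

The tree has depth at most $M+2$, and each node has at most eight children. Every endpoint is an integer or the zero of some $p_j^s\circ\gamma$ on one edge of the path, so it has polynomial bit length. One-sided signs are computed by propagating each value with its one-sided derivative through the network and comparing the pair with zero lexicographically. Thus the children of a node and their jumps are computable in polynomial time.

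To find a representative, descend repeatedly to the last child with nonzero jump. To find the partner of a switch, descend to its leaf and climb until the current node is paired with a sibling. Then find the representative of that sibling. ∎

### D Proof of Proposition 3

**The segment.** Translate $[x_U,x_I]$ by a vector $z$. Call $z$ *bad* if a translated endpoint lies in the affine hull of a cell of dimension at most $n-1$, or if the translated segment meets a cell of dimension at most $n-2$.

The bad vectors lie in finitely many hyperplanes. By Cramer's rule, these have integer equations with coefficients bounded by $K=2^{B^{O(1)}}$. Such a $K$ is computable from $B$ without listing the hyperplanes.

Substituting $z(\epsilon)=(\epsilon,\epsilon^2,\dots,\epsilon^n)$ into one of these equations gives a nonzero integer polynomial. For $0<\epsilon\le\epsilon_0=1/(K+2)$, its lowest nonzero term dominates the rest, because $K\epsilon/(1-\epsilon)<1$. Thus none of these $z(\epsilon)$ is bad.

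Use the translation $z(\epsilon_0)$. As $\epsilon$ decreases to zero, each translated endpoint stays in one $n$-cell and eventually lies in the corresponding open set $\mathcal S_U$ or $\mathcal S_I$. The endpoints lie in no hyperplane spanned by an $(n-1)$-cell, so each such cell is crossed at most once, and transversally.

**The square.** From the sign vector of $R$, compute a rational point $x_R\in R$ by a fixed linear programming procedure. Choose the first pair of coordinate vectors that spans a complement to the direction space of $R$. In the corresponding plane through $x_R$, take a filled square $Q$ centered at $x_R$ on which every $p_j$ with $p_j(x_R)\ne0$ keeps its sign. The $p_j$ have Lipschitz constants at most $2^{B^{O(1)}}$, so a suitable rational side length is computable in polynomial time. Let $\gamma_R$ be the boundary of $Q$.

By Lemma 1, every cell meeting $Q$ has $R$ in its closure. The only such cell of dimension at most $n-2$ is $R$ itself, and $R\cap Q=\{x_R\}$. In particular, every wall meeting $Q$ is incident to $R$.

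An incident wall $F$ meets the plane along a ray from $x_R$. This ray cannot leave $F$ within $Q$, since it would do so at another point of a cell of dimension at most $n-2$. Hence $\gamma_R$ crosses $F$ exactly once.

Both paths pass between $n$-cells only through $(n-1)$-cells. The statements about switches now follow from Definition 3. ∎

### E Proof of Proposition 4

**The network.** For $A=V$ or $A=J$, the function $\operatorname{dist}(z,A)$ is piecewise linear, with slopes $-1$ and $+1$ at the two ends. It therefore equals $c_*+\sum_b c_b|z-b|$, where $b$ ranges over its breakpoints and $\sum_bc_b=1$. For every real $x_0$,
$$\operatorname{dist}(z,x_0A)=c_*|x_0|+\sum_bc_b|z-bx_0|.$$
Each absolute value uses two ReLUs. Layer $t<L$ computes the values $u_{i,t+1}$, and layer $L$ computes $\pi$ and $\eta$. Earlier values $u_\alpha$, and $x_0$, are carried forward using $z=\max(z,0)-\max(-z,0)$.

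The last hidden layer has $O(k^2q^2)$ neurons, the others have $O(kq)$, and each weight has $O(L\log q)$ bits. This gives the size bounds.

The function $h=h_G$ is positively homogeneous. It is negative when $x_0<0$, and also when $x_0=0$ and $y\ne0$. It therefore suffices to study the slice $x_0=1$.

**Decoding.** Suppose $\pi<2\delta$. We claim that each $u_\alpha$ is within $2\delta$ of some $a_\alpha\in V$. This is immediate for $t=L$. If it holds for $u_{i,t+1}$, then $u_{i,t+1}\le q$, and so $\operatorname{dist}(u_{i,t},V)\le q/\kappa=\delta$.

Consequently, $u_\alpha+qu_\beta$ is within $2\delta(q+1)\le1/5$ of the integer $a_\alpha+qa_\beta$. Its distance from $J$ is zero if this integer lies in $E$, and exceeds $1/2$ otherwise. By uniqueness of base-$q$ digits, on the open set $\{\pi<2\delta\}$ we have
$$\begin{cases}\eta=0&\text{if the }a_\alpha\text{ are all zero or form a }k\text{-clique of }G,\\ \eta>1/2&\text{otherwise.}\end{cases}\tag{1}$$

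**The planted cone.** If $\|y\|_1<2$, induction on $t$ gives
$$|u_{i,t}|=\delta\kappa^{t-L}|y_i|,\qquad h(1,y)=\delta(1-\|y\|_1).\tag{2}$$
The same formulas hold whenever $\pi<2\delta$ and all $a_\alpha$ are zero.

**The hypotheses.** At a zero of $h$ on the slice, $\pi+\eta=\delta$. By (1), $\eta$ vanishes near that point, and $\pi=\delta$ there. Choose $i$ with $u_{i,L}\notin V$. Then no $u_{i,t}$ lies in $V$, since all later ones would be zero. Each is within $2\delta$ of $V$, so each distance in this chain is locally affine with slope $\pm1$. Thus $h$ has a nonzero derivative in $y_i$ and takes both signs nearby.

It also takes both signs near the origin, by (2) and homogeneity. This proves Assumption 1. The set $\partial\mathcal C=\{h=0\}$ is a cone containing the origin, so it is connected.

**No clique.** By (1) and (2), $\mathcal C=\{\|y\|_1\le x_0\}$. This cone is positively invariant, contains $\mathcal S_I$ and avoids $\mathcal S_U$.

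On the open cone $\{\|y\|_1<2x_0\}$, we have $|u_\alpha|<2\delta x_0$ and $|u_\alpha+qu_\beta|<x_0/4$. The only breakpoint reached there is $0\in V$. Hence the signs of the hidden neurons there depend only on the signs of the $y_i$, and the first layer distinguishes these signs. Exactly $2^d$ regions meet this open cone, and all are valid. Every valid region meets it, so $N=2^d$.

**A clique.** Let $(a_\alpha)$ list the vertices of a $k$-clique. Put $u_{i,L}=a_{i,L}$ and $u_{i,t}=a_{i,t}+u_{i,t+1}/\kappa$. All these values lie in $[1,q]$, and each added offset is at most $\delta$. They therefore satisfy the defining recurrence for a suitable $y$. Here $\pi=0$, and $h(1,y)=\delta$ by (1).

The trajectory from $(1,y)$ reaches $x_0=2u_{1,1}$. Rescaling that point to the slice gives $u_{1,1}=1/2$. By the decoding claim, this forces $\pi\ge2\delta$ and hence $h<0$. So the trajectory leaves $\mathcal C$. ∎

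### F Proof of Theorem 1

1. Suppose an algorithm runs in time $g(N)B^b$. Given $(G,k)$ with $2\le k<q$, construct $h_G$ with $d=1$ and $L=k$. Run the algorithm for $g(2)B^b$ steps. If $G$ has no $k$-clique, then $N=2$ and the algorithm accepts within this time. Otherwise it cannot accept. This decides Clique in polynomial time.

2. ETH gives a constant $c_0>0$ such that, for every sufficiently large fixed $k$, $k$-Clique on at most $q$ vertices has no $O(q^{c_0k})$-time algorithm (compare Chen et al. 2006). We recall the argument. Under ETH, 3-coloring of $v$-vertex graphs has no $O(2^{\epsilon v})$-time algorithm for some $\epsilon>0$ (Impagliazzo, Paturi and Zane 2001). Split the vertices into $k$ nearly equal blocks, and join compatible proper colorings of different blocks. This gives a $k$-Clique instance with at most $k3^{\lceil v/k\rceil}$ vertices, so $c_0=\epsilon/2$ works.

   Put $c=c_0/8$ and fix $L$. Suppose an algorithm runs in time $g(N)B^{cL\log_2N+b}$ with $b\ge0$. Fix $d$ so large that $k=dL$ is in the range above and $ck\ge b+1$. Run the algorithm on $h_G$ for $g(2^d)B^{ck+b}$ steps. As before, it accepts within this time exactly when $G$ has no $k$-clique. Since $B=O(q^4)$, the total time is $O(q^{8ck})=O(q^{c_0k})$, a contradiction.

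Finally, given the list of valid regions, the criterion in Section 2.3 decides correctness of these instances by linear programming in time $NB^{O(1)}$. Both bounds therefore apply to listing. ∎

### G Proof of Theorem 2

Build the *splitting tree* as follows. Start with $\mathbb R^n$ and process the hidden neurons in order. On each current leaf $P$, the next pre-activation agrees with an affine function $\ell$. If $\ell$ takes both signs on $P$, give $P$ the children $P^\pm=P\cap\{\pm\ell\ge0\}$. By induction on the neurons, the final leaves are exactly the regions, each occurring once.

The *order* of a zero $x$ of $h$ is $n-1-\dim c$, where $c$ is its cell. A node $P$ *holds* $x$ if there are a ball $U$ about $x$ and a sign $\tau$ such that
$$U\cap\{\tau h>0\}\subseteq P.$$
By Assumption 1, this implies $U\cap\{h=0\}\subseteq P$. Moreover, if $P$ is split by $\ell$, every zero $y\in U$ with $\pm\ell(y)>0$ is held by $P^\pm$.

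**Claim.** *If $P$ holds a zero $x$ of order $k$, its subtree has at least $2^k$ valid leaves.*

We argue upward from the leaves. Suppose first that $P$ is a leaf. Then $h$ is affine and nonconstant on $P$, so all zeros in $U$ lie in a hyperplane $H$ through $x$. On each half of $U\setminus H$, the sign of $h$ is constant. Both signs occur, so $h$ vanishes on $U\cap H$. Therefore $U\cap H\subseteq P$, and $P$ is valid. Each $p_j$ is affine with constant weak sign on the relatively open set $U\cap H$, so it has constant sign there. Thus $k=0$.

Now suppose that $P$ is split by $\ell$. If a child holds $x$, induction applies, so assume that neither does. Then $\ell(x)=0$. Since $\ell$ agrees with a pre-activation on $c\cap U\subseteq P$, it vanishes on the cell $c$ of $x$. Shrink $U$ so that every cell meeting it has $c$ in its closure.

We show that $h$ has a zero in $U^+=U\cap\{\ell>0\}$. Otherwise it has constant sign there, and there are two cases.

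- If $\tau h<0$ on $U^+$, then $P^-$ holds $x$.
- If $\tau h>0$ on $U^+$, then $U^+\subseteq P$. The only possible supporting hyperplane of $P$ at $x$ is then $\{\ell=0\}$, but $\ell$ takes both signs on $P$. Hence $x\in\operatorname{Int}P$, and $P^-$ holds $x$ with the sign $-\tau$.

Both cases contradict our assumption.

Let $c'$ be the cell of a zero in $U^+$. Then $h$ vanishes on $\overline{c'}$, and $\overline c$ is a proper face of $\overline{c'}$. The tangent cone of $\overline{c'}$ at $x$ is generated by its faces of dimension $\dim c+1$ that contain $c$. So $\ell$ is positive somewhere on one of these faces. It is then positive throughout the relative interior of that face, because it vanishes on the facet $\overline c$.

Thus $U^+$ contains a zero of order $k-1$, which $P^+$ holds. By symmetry, $P^-$ also holds a zero of order $k-1$. Induction gives $2^{k-1}+2^{k-1}$ valid leaves, proving the claim.

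Finally, take a cell of least dimension in $\{h=0\}$. Its closure has no proper nonempty face, so it is an affine subspace. Each first-layer pre-activation has constant sign on this subspace and is therefore constant on it. Its dimension is thus at most $n-r$, and its points have order at least $r-1$. The root holds every zero, so the claim gives $N\ge2^{r-1}$. ∎

### H Proof of Theorem 3

All pre-activations factor through the quotient of $\mathbb R^n$ by the kernel of the first weight matrix. This quotient has dimension $r$. Each layer therefore divides each existing region into at most $\sum_{j\le r}\binom Mj\le(M+1)^r$ pieces. There are at most $B^{Lr}$ regions in total.

Linear programming traverses the splitting tree and identifies the valid leaves in polynomial time per leaf. By Theorem 2, $r\le1+\log_2N$, which gives the time bound. The criterion in Section 2.3 then decides correctness with at most $N$ tests. ∎

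### I Proof of Theorem 4

By Proposition 1, at most $N$ walls are processed and tested. The closure of a wall has at most $M$ facets, and linear programming gives the sign vectors of the corresponding ridges. Its crossing with any of our paths is found by intersecting it with at most four segments. Each partner takes polynomial time by Propositions 2 and 3. Storing sign vectors in a trie gives the stated running time.

1. If Step 1 returns Falsified, then an $n$-cell in $\mathcal C$ meets $\mathcal S_U$, or an $n$-cell outside $\mathcal C$ meets $\mathcal S_I$. If Step 4 does so, Proposition 1 applies.

2. The square $\gamma_R$ depends only on $R$, so the same matching is used whenever $R$ is visited. The final family $\mathcal W$ is closed under this matching, and partners have opposite orientations. Hence $\mathcal W$ is balanced. Take $\omega$ from Lemma 2, normalized to be zero on the cell of $x_U'$.

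   The members of $\mathcal W$ crossed by $\gamma_0$ are its unmatched wall and some complete pairs. Their jumps sum to $+1$, so $\omega=1$ on the cell of $x_I'$.

   All tests passed, so neither $\mathcal S_I$ nor $\mathcal S_U$ meets the closure of a member of $\mathcal W$. By Lemma 2, $\omega=1$ on every $n$-cell meeting $\mathcal S_I$, and $\omega=0$ on every $n$-cell meeting $\mathcal S_U$. Both sets are open, and the $n$-cells have dense union. Therefore the positively invariant set $\mathcal D$ of Lemma 3 contains $\mathcal S_I$ and is disjoint from $\mathcal S_U$.

3. A correct network yields Safe by the first assertion. Conversely, suppose the answer is Safe. The connected open sets $\{h>0\}$ and $\{h<0\}$ avoid the closures of all walls, and they contain $x_I'$ and $x_U'$ respectively. By Lemma 2, $\omega$ equals $1$ on the first and $0$ on the second. By Assumption 1, $\mathcal D=\overline{\{h>0\}}=\mathcal C$, so $h$ is correct. ∎
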